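# Telescoping the Epoch: A Short Proof of the Paired-Reversal Theorem for Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The result of one epoch of without-replacement stochastic gradient descent (SGD) depends on the data order at second order in the step size. Nguyen, Phan and Kalagnanam (2026) proved, with an explicit constant, that averaging an epoch with its reversal lowers this dependence to third order. Their argument rests on a nested Taylor expansion of the epoch map. We prove the theorem, with the same assumptions and constant, from one identity and one estimate. Telescoping writes the averaged epoch exactly as a full gradient step plus one term for each ordered pair of components, and a single Lipschitz bound controls all of these terms. A more careful count divides the constant by three, and an example shows that the cubic dependence on the step size and on the number of components is optimal.

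## 1 Introduction

Without-replacement SGD visits each component of a finite sum once per epoch, in an order that the user may choose (Mishchenko et al., 2020; Nguyen et al., 2021). With step size $\gamma$, all orders give the same result to first order in $\gamma$. In general they disagree at order $\gamma^2$.

*Paired reversal* removes this disagreement by running an order and its reverse from the same point and averaging the two results. The main theorem of Nguyen, Phan and Kalagnanam (2026, Theorem 3.6) states that, for $n$ components, this average lies within $C_{\mathrm{rem}}\gamma^3n^3$ of an explicit vector that does not depend on the order. We refer to their paper as NPK. Most of their proof goes into a lemma that expands a single epoch to second order.

We show that this expansion can be avoided. We record how much a step on component $j$ changes the gradient of component $i$. The two passes together contain exactly one such change for each ordered pair $(i,j)$ with $i\ne j$. The theorem thus reduces to an estimate for a single step.

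**Contributions.**

- We give a self-contained, two-paragraph proof of the paired-reversal theorem, valid for every step size (Theorem 3.1, proved in Appendix A.1).
- From the same proof we obtain the constant $C_{\mathrm{rem}}/3$, and also a bound that does not involve the Lipschitz constant of the gradients (Theorem 3.3).
- We give a problem satisfying all the assumptions whose order sensitivity is exactly quadratic without paired reversal and exactly cubic with it (Proposition 3.4).

### 1.1 Related Work

**Expansions of the epoch map.** Apart from NPK, the closest work is that of Smith et al. (2021, Section 2.2). They expand an epoch to second order and compute its mean by matching each order with its reverse. Their $O(\gamma^3n^3)$ error term comes from counting terms in a Taylor series, and no explicit bound is given. NPK bound the remainder, and theirs is the only earlier proof of Theorem 3.1 that we know. Both papers use the fact that $j$ precedes $i$ in exactly one of two opposite orders. We take that observation from them, and apply it to exact gradient increments instead of Taylor coefficients.

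**Reversal in stochastic optimization.** One can also run the reversed pass after the forward pass. Smith et al. (2021) note the resulting cancellation, and Rajput et al. (2022) analyze this scheme on quadratics under the name FlipFlop. Chae et al. (2024) combine it with anchoring to obtain a cubic error for stochastic extragradient under Lipschitz Hessians.

**Splitting methods.** Averaging two opposite compositions to gain an order of accuracy goes back to Strang (1963); see also Faragó and Havasi (2005). Shaw and Whalley (2025) study shuffling schemes as splitting methods.

## 2 Problem Setup and Background

Let $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ be the components of the objective $\frac1n\sum_i f_i$. Fix a point $w$ and a step size $\gamma>0$. A *step on $f_j$* moves $x$ to $x-\gamma\nabla f_j(x)$. For a permutation $\pi\in\mathcal S_n$, the *pass* in order $\pi$ starts at $w$ and steps on $f_{\pi(1)},\dots,f_{\pi(n)}$ in turn. Its endpoint is $T_\pi(w)$.

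### 2.1 Paired Reversal: Averaging Two Passes

Following NPK, put $\mathrm{Rev}(\pi)(t)=\pi(n+1-t)$ and

$$
\bar T_\pi(w):=\tfrac12\bigl(T_\pi(w)+T_{\mathrm{Rev}(\pi)}(w)\bigr).
$$

The *order sensitivity* of $T$ at $w$ is $\max_{\pi,\pi'}\|T_\pi(w)-T_{\pi'}(w)\|$, and likewise for $\bar T$. We use the Euclidean norm for vectors and the operator norm for matrices. The sum $\sum_{i\neq j}$ runs over ordered pairs.

### 2.2 Gradient Increments: One Term per Pair

A step on $f_j$ taken from $x$ changes the gradient of $f_i$ by

$$
D_{ij}(x):=\nabla f_i\bigl(x-\gamma\nabla f_j(x)\bigr)-\nabla f_i(x). \tag{1}
$$

When a pass reaches $f_i$, that gradient has received one increment from each earlier step. The reversed pass supplies the increments from the remaining components. The permutation therefore affects $\bar T_\pi(w)$ only through the points at which the functions $D_{ij}$ are evaluated.

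## 3 Order Sensitivity of Paired Reversal

We first state the main theorem, then compare it with a single pass and examine its sharpness. The proofs are in Appendix A. The proof of Theorem 3.1 uses none of the other results.

### 3.1 The Cubic Bound

**Assumptions.** As in NPK, each $f_i$ is of class $C^2$ and, for all $x,y\in\mathbb R^d$,

$$
\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|, \tag{A1}
$$

$$
\|\nabla f_i(x)\|\le G, \tag{A2}
$$

$$
\|\nabla^2 f_i(x)-\nabla^2 f_i(y)\|\le \rho\|x-y\|. \tag{A3}
$$

Write $g_i:=\nabla f_i(w)$, $H_i:=\nabla^2f_i(w)$ and $C_{\mathrm{rem}}:=\frac12(\rho G^2+L^2G)$. By (A1), $\|H_i\|\le L$.

**Theorem 3.1** (NPK, Theorem 3.6). *Suppose (A1)–(A3). For every $\gamma>0$, $w\in\mathbb R^d$ and $\pi\in\mathcal S_n$,*

$$
\bar T_\pi(w)=w-\gamma\sum_{i=1}^n g_i+\frac{\gamma^2}{2}\sum_{i\ne j}H_ig_j+\bar R_\pi(w),
\qquad
\|\bar R_\pi(w)\|\le C_{\mathrm{rem}}\gamma^3n^3. \tag{2}
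$$

*Hence $\|\bar T_\pi(w)-\bar T_{\pi'}(w)\|\le 2C_{\mathrm{rem}}\gamma^3n^3$ for all $\pi,\pi'\in\mathcal S_n$.*

**Proof.** See Appendix A.1. ∎

For comparison, the proof in NPK (Appendices A.4 and A.5) expands each gradient about $w$, expands each displacement from $w$, and substitutes the second expansion into the first. This creates two sequences of remainders, which are bounded separately by power sums. The second-order term of the reversed pass is then reindexed. Our proof needs no substitution, remainder sequences or power sums. It uses an exact identity and one uniform bound on the product $\nabla^2f_i\,\nabla f_j$. The two summands of $C_{\mathrm{rem}}$ come from the two factors of this product.

### 3.2 A Single Pass: The Quadratic Bound

NPK contrast Theorem 3.1 with the $\Theta(\gamma^2)$ worst-case sensitivity of a single pass. The upper half of that statement is the standard view of an incremental pass as a perturbed gradient step (see, e.g., Bertsekas and Tsitsiklis, 2000). We include it for completeness. The lower half is part of Proposition 3.4.

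**Proposition 3.2.** *Under (A1) and (A2), $\|T_\pi(w)-T_{\pi'}(w)\|\le LG\gamma^2n(n-1)$ for all $\pi,\pi'\in\mathcal S_n$.*

**Proof.** See Appendix A.2. ∎

### 3.3 Improved Constants and Sharpness

The proof of Theorem 3.1 bounds the distance of every iterate from $w$ by $n\gamma G$. Keeping track of the position of each step improves the constant.

**Theorem 3.3.** *Under (A1)–(A3), the remainder in (2) satisfies*

$$
\|\bar R_\pi(w)\|\le\gamma^3\left[(\rho G^2+L^2G)\binom n3+\frac{\rho G^2}{2}\binom n2\right]\le\frac13C_{\mathrm{rem}}\gamma^3n^3. \tag{3}
$$

*Under (A2) and (A3) alone, $\|\bar R_\pi(w)\|\le\frac12\rho G^2\gamma^3n^3$.*

**Proof.** See Appendix A.3. ∎

So the term $L^2G/2$ may be deleted from $C_{\mathrm{rem}}$. This part uses the classical inequality of Landau (1913) and Hadamard (1914), whose short proof we recall.

NPK obtain a quadratic lower bound for $n=2$ from an example with an unbounded gradient. We adapt it by replacing its quadratic component with a cosine, so that (A2) holds, and by repeating the components.

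**Proposition 3.4.** *Let $n\ge3$, $m=\lfloor n/3\rfloor$ and $M=n-2m$. On $\mathbb R$, take $M$ components equal to $x$ and $2m$ components equal to $-\cos x$. Then (A1)–(A3) hold with $L=G=\rho=1$. There are $\pi,\pi'\in\mathcal S_n$ such that, as $\gamma\to0$ with $n$ fixed,*

$$
T_\pi(0)-T_{\pi'}(0)=Mm\gamma^2+O(\gamma^3),
\qquad
\bar T_\pi(0)-\bar T_{\pi'}(0)=\tfrac12Mm^2\gamma^3+O(\gamma^4).
$$

**Proof.** See Appendix A.4. ∎

Both $M$ and $m$ are of order $n$. For $n\ge3$ and $L=G=\rho=1$, the worst case as $\gamma\to0$ is therefore as follows.

- **Single pass.** The order sensitivity is $\Theta(\gamma^2n^2)$, by Propositions 3.2 and 3.4.
- **Paired reversal.** The order sensitivity is $\Theta(\gamma^3n^3)$, by Theorem 3.1 and Proposition 3.4.

## 4 Conclusion

The symmetry behind paired reversal is visible before any expansion in the step size. Whatever the order, the two passes contain each pairwise gradient increment exactly once. Smoothness is needed only to estimate one such increment. This yields the theorem of NPK directly, with a bound that is optimal in its dependence on $\gamma$ and $n$.

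## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 3.1

In either pass, the gradient used in the step on $f_i$ equals $g_i$ plus the increments (1) caused by the earlier steps. Each $j\ne i$ precedes $i$ in exactly one of the two passes. Let $x_{ij}$ be the point from which that pass steps on $f_j$. Adding up the steps of each pass and averaging gives

$$
\bar T_\pi(w)=w-\gamma\sum_{i=1}^n g_i-\frac\gamma2\sum_{i\ne j}D_{ij}(x_{ij}). \tag{4}
$$

Put $x=x_{ij}$ and $y_s=x-s\nabla f_j(x)$ for $0\le s\le\gamma$, so that $D_{ij}(x)=-\int_0^\gamma\nabla^2f_i(y_s)\nabla f_j(x)\,ds$. The points $x$ and $y_s$ lie on the polygonal path of a pass, which starts at $w$ and has length at most $n\gamma G$. Adding and subtracting $H_i\nabla f_j(x)$, we get

$$
\bigl\|\nabla^2f_i(y_s)\nabla f_j(x)-H_ig_j\bigr\|
\le\rho G\|y_s-w\|+L^2\|x-w\|
\le2C_{\mathrm{rem}}n\gamma. \tag{5}
$$

Replacing every $D_{ij}(x_{ij})$ by $-\gamma H_ig_j$ thus changes the right side of (4) by at most $\frac\gamma2\cdot n^2\cdot\gamma\cdot2C_{\mathrm{rem}}n\gamma=C_{\mathrm{rem}}\gamma^3n^3$. This is (2). Only the remainder in (2) depends on $\pi$, so the last claim follows from the triangle inequality. ∎

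### A.2 Proof of Proposition 3.2

By (A1) and (A2), $\|D_{ij}(x)\|\le L\gamma G$. The gradients used in one pass receive $\binom n2$ increments in total. Hence every $T_\pi(w)$ lies within $LG\gamma^2\binom n2$ of $w-\gamma\sum_ig_i$. The triangle inequality finishes the proof. ∎

### A.3 Proof of Theorem 3.3

**The refined count.** Suppose that the step on $f_j$ from $x=x_{ij}$ has $k$ steps before it in its pass. Then $\|x-w\|\le k\gamma G$ and $\|y_s-w\|\le(k\gamma+s)G$. Integrating the first inequality of (5) gives

$$
\|D_{ij}(x_{ij})+\gamma H_ig_j\|\le\gamma^2\left[(\rho G^2+L^2G)k+\frac{\rho G^2}{2}\right].
$$

For each $k\in\{0,\dots,n-1\}$, each of the two passes contributes $n-1-k$ such terms to (4), with weight $\gamma/2$. Since

$$
\sum_{k=0}^{n-1}(n-1-k)k=\binom n3,
\qquad
\sum_{k=0}^{n-1}(n-1-k)=\binom n2,
$$

the first inequality of (3) follows. The bracket in (3) is at most

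$$
C_{\mathrm{rem}}\left[2\binom n3+\binom n2\right]=C_{\mathrm{rem}}\frac{n(n-1)(2n-1)}6\le\frac13C_{\mathrm{rem}}n^3,
$$

which gives the second.

**Removing $L$.** Assume only (A2) and (A3). For a unit vector $u$ and $t>0$,

$$
\nabla f_i(x+tu)-\nabla f_i(x-tu)=\int_{-t}^{t}\nabla^2f_i(x+su)\,u\,ds.
$$

The left side has norm at most $2G$, and the right side is within $\rho t^2$ of $2t\nabla^2f_i(x)u$. Thus $\|\nabla^2f_i(x)\|\le G/t+\rho t/2$. Taking the infimum over $t$ shows that (A1) holds with $L=\sqrt{2\rho G}$. For this $L$, the bracket in (3) equals

$$
\frac{\rho G^2}{4}\,n(n-1)(2n-3)\le\frac{\rho G^2}{2}\,n^3.
$$

This proves the last claim. ∎

### A.4 Proof of Proposition 3.4

The first three derivatives of each component are bounded by $1$ in absolute value, which gives (A1)–(A3).

For $0\le q\le2m$, let $\pi_q$ list $2m-q$ cosine components, then all the linear components, then the other $q$ cosine components. Starting from $0$, the first group leaves the iterate fixed and the second moves it to $-M\gamma$. All iterates satisfy $|x|\le n\gamma$, so each of the last $q$ steps sends $x$ to $x-\gamma\sin x=(1-\gamma)x+O(\gamma^4)$. Therefore

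$$
T_{\pi_q}(0)=-M\gamma(1-\gamma)^q+O(\gamma^4).
$$

Reversal replaces $q$ by $2m-q$ in this formula. Take $\pi=\pi_m$ and $\pi'=\pi_0$, and put $a=(1-\gamma)^m$. Then

$$
T_\pi(0)-T_{\pi'}(0)=M\gamma(1-a)+O(\gamma^4),
\qquad
\bar T_\pi(0)-\bar T_{\pi'}(0)=\tfrac12M\gamma(1-a)^2+O(\gamma^4).
$$

Both claims follow from $1-a=m\gamma+O(\gamma^2)$. ∎
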